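# A Short Proof of the Aggregation Closure Theorem for the Theta Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Gupte and Yıldırım proved that the theta body of a graph is the intersection of the projected Shor relaxations of all aggregations of its quadratic edge equations, for any fixed number of rows. We prove this theorem in a few lines, without orthonormal representations or semidefinite duality. We fix a point, choose the lift of that point whose edge entries have least Euclidean norm, and use those entries as aggregation weights. The same viewpoint gives short proofs of their other two main theorems, on clique aggregations and on positive one-row aggregations. It also shows that the theta body is obtained from exact aggregations alone when weights of both signs are allowed, and from positive aggregations alone when two rows are allowed.

*Keywords.* Theta body, stable set polytope, aggregation closure, Shor relaxation, least-norm point

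## 1 Introduction

Replacing a system of constraints by a few weighted sums of them gives a smaller system and, usually, a weaker relaxation. The device underlies surrogate duality [5, 6, 9]. One measures how much it loses by intersecting the relaxations over all admissible weights. The resulting set is called an aggregation closure.

Zhou, Gupte and Yıldırım [13] studied such closures for the stable set problem. They aggregate the edge equations $x_ix_j=0$, take the Shor semidefinite programming (SDP) relaxation, and project onto the original variables. Their main theorem says that the intersection of these projections is the theta body. The difficulty is that projection comes before intersection. A point of the closure may have a different lift for each choice of weights, whereas a point of the theta body needs one lift that vanishes on every edge.

We know of three earlier routes to this theorem.

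- The proof in [13, Section 5.1] invokes the theorem that the theta body is described by its orthonormal representation inequalities [7]. It then constructs a dual SDP solution for each such inequality.
- As remarked in [13, Section 7(v)], optimal dual multipliers give an aggregation that preserves the optimum of a given linear objective. Separating a point from the theta body then yields the theorem. This route needs the dual SDP, a Slater point and strong duality.
- Under a strict feasibility assumption, a projected Shor relaxation is described by the convex aggregations of its constraints; see Fujie and Kojima [4] and Wang and Kılınç-Karzan [12, Lemma 1]. The theorem can be deduced from this description. The argument in [12] is the closest to ours, since it also fixes the point and varies the lift, but it then applies strong conic duality.

### 1.1 Our Contributions

We give a direct proof of the main theorem of [13], which is Theorem 4.4 there and Theorem 3.2 here. It uses only the existence of a least-norm point in a nonempty compact convex set and Pythagoras' theorem. No dual problem is formed, no constraint qualification is checked, and no earlier result about the theta body is used.

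We also reprove the other two main results, [13, Theorems 5.4 and 6.3], as Theorems 4.1 and 5.2. The only theorem from the literature that we use is the polyhedral description of perfect graphs. As in [13], it is needed only to specialize Theorem 4.1 to those graphs. Remark 1 and Corollary 5.3 settle three points left open in [13].

The underlying geometry is classical. Taking a least-norm point is the textbook way to separate a point from a convex set. Separation in the space of constraint values is familiar from surrogate duality [6, 9], and nearest points of a target set are used similarly in Blackwell's approachability theory [1]. Our contribution is to apply this idea to the edge entries of the lifts of one point, where it proves the whole theorem.

Section 2 recalls the standard relaxations, and Section 3 introduces their aggregated versions and states the main theorem. Section 4 proves it and treats cliques. Section 5 treats positive weights, and Section 6 concludes. Appendix A verifies by hand that the general and positive one-row closures can differ.

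### 1.2 Notation

We mostly follow the notation of [13]. We write $\mathbb{S}^n$ for the real symmetric matrices of order $n$, and $X\succeq\mathbf{0}$ when $X$ is positive semidefinite. The diagonal of $X$ is $\mathtt{diag}(X)$, and $\mathtt{Diag}(d)$ is the diagonal matrix with diagonal $d$. The all-ones vector is $e$, the unit vectors are $e_i$, and the incidence vector of a set $\mathsf{S}$ is $\chi^{\mathsf{S}}$. Norms are Euclidean and inequalities between vectors are componentwise. The vector $y^+$ has components $\max\{y_i,0\}$.

## 2 Background & Preliminaries

Throughout, $G=(\mathsf{V},\mathsf{E})$ is a simple graph with $\mathsf{V}=\{1,\dots,n\}$ and $m\ge1$ edges. It need not be connected. Call $X\in\mathbb{S}^n$ a *lift* of $x\in\mathbb{R}^n$ if

$$\mathtt{diag}(X)=x\qquad\text{and}\qquad X-xx^\top\succeq\mathbf{0}.$$

By the Schur complement, the second condition is equivalent to $\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\succeq\mathbf{0}$, so these pairs $(x,X)$ form a convex set. The theta body, its inequality version and the clique relaxation are

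$$\begin{aligned}
\mathsf{TH}(G)&:=\{x:\ x\text{ has a lift with }X_{ij}=0\text{ for all }(i,j)\in\mathsf{E}\},\\
\mathsf{TH}_{\le}(G)&:=\{x:\ x\text{ has a lift with }X_{ij}\le0\text{ for all }(i,j)\in\mathsf{E}\},\\
\mathsf{QSTAB}(G)&:=\Big\{x\ge\mathbf{0}:\ \sum_{i\in\mathsf{C}}x_i\le1\text{ for every maximal clique }\mathsf{C}\Big\}.
\end{aligned}$$

The set $\mathsf{TH}_{\le}(G)$ corresponds to Szegedy's variant of the theta function [11]. De Carli Silva and Tunçel call it $\mathrm{TH}^+(G)$ and record that it lies in $\mathsf{QSTAB}(G)$ [2, (1.5) and (2.5c)]. We reprove that inclusion below.

The stable set polytope $\mathsf{STAB}(G)$ is the convex hull of the incidence vectors of stable sets. Such a vector $x$ has the lift $xx^\top$, which vanishes on the edges. Hence $\mathsf{STAB}(G)\subseteq\mathsf{TH}(G)$ by convexity.

**Proposition 2.1** (Chvátal [3, Theorem 3.1])**.** *If $G$ is perfect, then $\mathsf{STAB}(G)=\mathsf{QSTAB}(G)$.*

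## 3 SDP Relaxations of Aggregated Formulations

Let $\kappa\ge1$ be an integer and let $B=(b^l_{ij})\in\mathbb{R}^{\kappa\times m}$ have its columns indexed by $\mathsf{E}$. The aggregated formulation defined by $B$ is

$$x\in\{0,1\}^n,\qquad \sum_{(i,j)\in\mathsf{E}}b^l_{ij}\,x_ix_j=0,\quad l=1,\dots,\kappa. \tag{1}$$

The matrix $B$ is *exact*, or feasibility-preserving, if the solutions of (1) are precisely the incidence vectors of stable sets. The projected Shor relaxation of (1) is

$$\mathsf{R}(G,B):=\Big\{x:\ x\text{ has a lift with }\sum_{(i,j)\in\mathsf{E}}b^l_{ij}X_{ij}=0\text{ for }l=1,\dots,\kappa\Big\}.$$

### 3.1 Basic Properties

All three SDP relaxations are defined by conditions on the edge entries of a lift. For $x\in\mathbb{R}^n$, we collect these entries in the set

$$\mathsf{K}(x):=\big\{(X_{ij})_{(i,j)\in\mathsf{E}}:\ X\text{ is a lift of }x\big\}\subseteq\mathbb{R}^m.$$

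The definitions then read

$$\begin{aligned}
x\in\mathsf{TH}(G)&\iff\mathbf{0}\in\mathsf{K}(x),\\
x\in\mathsf{TH}_{\le}(G)&\iff z\le\mathbf{0}\text{ for some }z\in\mathsf{K}(x),\\
x\in\mathsf{R}(G,B)&\iff Bz=\mathbf{0}\text{ for some }z\in\mathsf{K}(x).
\end{aligned}\tag{2}$$

**Lemma 3.1.** *For every $x\in\mathbb{R}^n$, the set $\mathsf{K}(x)$ is compact and convex. It is empty unless $x\in[0,1]^n$.*

*Proof.* The lifts of $x$ form a closed convex set. This set is bounded, because a lift is positive semidefinite and so satisfies $X_{ij}^2\le x_ix_j$. Its linear image $\mathsf{K}(x)$ is therefore compact and convex. If a lift exists, the diagonal entries $x_i-x_i^2$ of $X-xx^\top$ are nonnegative, so $x\in[0,1]^n$. $\square$

### 3.2 SDP Aggregation Closures

The full closure and the positive closure of order $\kappa$ are

$$\mathsf{R}_\kappa(G):=\bigcap_{B\in\mathbb{R}^{\kappa\times m}}\mathsf{R}(G,B),\qquad \mathsf{R}^{>}_\kappa(G):=\bigcap_{B\in\mathbb{R}^{\kappa\times m}_{++}}\mathsf{R}(G,B),$$

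where $\mathbb{R}^{\kappa\times m}_{++}$ consists of the matrices with strictly positive entries. The main theorem is the following.

**Theorem 3.2** ([13, Theorem 4.4])**.** $\mathsf{R}_\kappa(G)=\mathsf{TH}(G)$ *for every integer* $\kappa\ge1$.

## 4 General One-Row Aggregations

### 4.1 The Full Closure and the Theta Body

***Proof of Theorem 3.2.*** The inclusion $\mathsf{TH}(G)\subseteq\mathsf{R}_\kappa(G)$ follows from (2) by taking $z=\mathbf{0}$.

Conversely, let $x\in\mathsf{R}_\kappa(G)$. Then $\mathsf{K}(x)$ is nonempty, so by Lemma 3.1 it has a point $b$ of least norm. Let $B$ be the matrix whose $\kappa$ rows all equal $b^\top$. Since $x\in\mathsf{R}(G,B)$, some $z\in\mathsf{K}(x)$ satisfies $b^\top z=0$. For $0<t\le1$, the point $(1-t)b+tz$ lies in $\mathsf{K}(x)$, and hence

$$\|b\|^2\le\|(1-t)b+tz\|^2=(1-t)^2\|b\|^2+t^2\|z\|^2.$$

Thus $(2-t)\|b\|^2\le t\|z\|^2$, and letting $t\to0$ gives $b=\mathbf{0}$. So $\mathbf{0}\in\mathsf{K}(x)$, which means that $x\in\mathsf{TH}(G)$. $\square$

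*Remark* 1. Suppose that, in the definitions of both $\mathsf{TH}(G)$ and $\mathsf{R}(G,B)$, the pair $(x,X)$ must also lie in a fixed closed convex set. Lemma 3.1 and the proof above are unchanged. Theorem 3.2 therefore survives the addition of valid linear inequalities in the $(x,X)$-space, which answers the question raised after [13, Corollary 4.5].

### 4.2 Clique Aggregations

For a clique $\mathsf{C}$, let $B(\mathsf{C})\in\mathbb{R}^{1\times m}$ have entry 1 on the edges inside $\mathsf{C}$ and entry 0 elsewhere.

**Theorem 4.1** ([13, Theorem 5.4])**.** *With $\mathsf{C}$ ranging over the maximal cliques of $G$,*

$$\mathsf{TH}(G)=\mathsf{R}_1(G)\subseteq\bigcap_{\mathsf{C}}\mathsf{R}(G,B(\mathsf{C}))=\mathsf{QSTAB}(G).\tag{3}$$

*If $G$ is perfect, all these sets coincide, so $\mathsf{R}_1(G)$ is the intersection of finitely many one-row relaxations.*

*Proof.* Fix a clique $\mathsf{C}$ and a point $x$, and put $\sigma:=\sum_{i\in\mathsf{C}}x_i$. We claim that

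$$x\in\mathsf{R}(G,B(\mathsf{C}))\iff x\in[0,1]^n\text{ and }\sigma\le1.$$

If $X$ is a lift of $x$ with edge vector $z$, then

$$0\le(\chi^{\mathsf{C}})^\top(X-xx^\top)\chi^{\mathsf{C}}=\sigma-\sigma^2+2B(\mathsf{C})z.\tag{4}$$

So $B(\mathsf{C})z\le0$ forces $\sigma\le1$. Together with Lemma 3.1, this gives the forward implication.

For the converse, choose half-open intervals $\mathsf{I}_i\subseteq[0,1)$ of length $x_i$, for $i\in\mathsf{V}$, so that those with $i\in\mathsf{C}$ are pairwise disjoint. This is possible because $x\in[0,1]^n$ and $\sigma\le1$. Let $f_i$ be the indicator function of $\mathsf{I}_i$, and set $X_{ij}:=\int_0^1f_if_j$. Then $X_{ii}=x_i$ and

$$X_{ij}-x_ix_j=\int_0^1(f_i-x_i)(f_j-x_j),$$

so $X-xx^\top$ is a Gram matrix. Thus $X$ is a lift of $x$. It vanishes on the edges inside $\mathsf{C}$, which proves the claim.

Every vertex lies in a maximal clique, so $\mathsf{QSTAB}(G)\subseteq[0,1]^n$, and the claim gives the last equality in (3). The first equality is Theorem 3.2, and the inclusion holds by definition. If $G$ is perfect, Proposition 2.1 gives $\mathsf{QSTAB}(G)=\mathsf{STAB}(G)\subseteq\mathsf{TH}(G)$, so all the sets in (3) coincide. $\square$

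## 5 Positive One-Row Aggregations

### 5.1 The Positive Closure

Compactness lets us pass from positive weights to nonnegative ones.

**Lemma 5.1.** *If $b^k\to b$ in $\mathbb{R}^m$ and $x\in\mathsf{R}(G,(b^k)^\top)$ for all $k$, then $x\in\mathsf{R}(G,b^\top)$.*

*Proof.* Choose $z^k\in\mathsf{K}(x)$ with $(b^k)^\top z^k=0$. A subsequence converges to some $z\in\mathsf{K}(x)$, and then $b^\top z=0$. $\square$

We now repeat the proof of Theorem 3.2, minimizing only the positive part of the edge vector.

**Theorem 5.2** ([13, Theorem 6.3])**.** $\mathsf{R}^{>}_1(G)=\mathsf{TH}_{\le}(G)\subseteq\mathsf{QSTAB}(G)$.

*Proof.* Let $x\in\mathsf{R}^{>}_1(G)$, so that $\mathsf{K}(x)$ is nonempty. The function $\varphi(u):=\frac12\|u^+\|^2$ is differentiable, with gradient $u^+$. Let $y$ minimize $\varphi$ over $\mathsf{K}(x)$, and put $b:=y^+$. Lemma 5.1, applied to the positive vectors $b+e/k$, gives $z\in\mathsf{K}(x)$ with $b^\top z=0$. The segment from $y$ to $z$ lies in $\mathsf{K}(x)$, so the derivative of $\varphi$ at $y$ along it is nonnegative:

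$$0\le b^\top(z-y)=-(y^+)^\top y=-\|y^+\|^2.$$

Hence $y\le\mathbf{0}$, and $x\in\mathsf{TH}_{\le}(G)$.

For the reverse inclusion, we shorten the interpolation argument of [13, Lemma 6.5]. Let $x\in\mathsf{TH}_{\le}(G)$ and choose $z\in\mathsf{K}(x)$ with $z\le\mathbf{0}$. Since $x\in[0,1]^n$, the matrix

$$xx^\top+\mathtt{Diag}(x_1-x_1^2,\dots,x_n-x_n^2)$$

is a lift of $x$, and its edge vector $p$ is nonnegative. For any $b>\mathbf{0}$, we have $b^\top z\le0\le b^\top p$. Some point of the segment from $z$ to $p$ is therefore orthogonal to $b$. This point lies in $\mathsf{K}(x)$, so $x\in\mathsf{R}(G,b^\top)$.

Finally, the same $z$ satisfies $B(\mathsf{C})z\le0$ for every clique $\mathsf{C}$. By (4), $x\in\mathsf{QSTAB}(G)$. $\square$

### 5.2 A Comparison of the Closures

Positive rows are exact, yet $\mathsf{R}^{>}_1(G)$ can be strictly larger than $\mathsf{TH}(G)$; see Appendix A. The gap disappears if we allow either exact rows of mixed sign or a second positive row.

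**Corollary 5.3.**

i) *For every $\kappa\ge1$, the intersection of $\mathsf{R}(G,B)$ over all exact $B\in\mathbb{R}^{\kappa\times m}$ equals $\mathsf{TH}(G)$.*

ii) *For every $\kappa\ge2$, we have $\mathsf{R}^{>}_\kappa(G)=\mathsf{TH}(G)$.*

*Proof.* Both intersections contain $\mathsf{TH}(G)$. By Theorem 3.2, it suffices to show that they lie in $\mathsf{R}(G,b^\top)$ for every $b\in\mathbb{R}^m$.

(i) Suppose that no nonempty set of components of $b$ sums to zero. Then the matrix with $\kappa$ rows equal to $b^\top$ is exact, and its relaxation is $\mathsf{R}(G,b^\top)$. Such vectors form the complement of finitely many hyperplanes, so they are dense (cf. [13, Section 3.2]). Lemma 5.1 extends the inclusion to every $b$.

(ii) Write $b=b'-b''$ with $b',b''>\mathbf{0}$, and let $B$ be a positive matrix having $(b')^\top$ and $(b'')^\top$ among its rows. Then $Bz=\mathbf{0}$ implies $b^\top z=0$, so $\mathsf{R}(G,B)\subseteq\mathsf{R}(G,b^\top)$. $\square$

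Part (i) confirms a possibility raised at the end of [13, Section 6.2]. Part (ii) answers [13, Section 7(iv)], read as asking how many positive rows are needed to recover the theta body. One row suffices when $\mathsf{TH}(G)=\mathsf{TH}_{\le}(G)$, and otherwise the answer is two.

## 6 Concluding Remarks

Once $x$ is fixed, Theorem 3.2 says that a compact convex set which meets every hyperplane through the origin contains the origin. Semidefiniteness serves only to make that set compact and convex.

The proof also identifies weights that cut off a given point $x\in[0,1]^n\setminus\mathsf{TH}(G)$, namely the least-norm point of $\mathsf{K}(x)$. Finding this point is itself a semidefinite optimization problem, so we claim no algorithmic gain. We have not addressed the open questions on finite representations in [13, Section 7].

## A The Two One-Row Closures Can Differ

In [13, Observation 6.3], the strict inclusion $\mathsf{R}_1(G)\subsetneq\mathsf{R}^{>}_1(G)$ is found numerically for five graphs of order 8. The existence of graphs with $\mathsf{TH}(G)\ne\mathsf{TH}_{\le}(G)$ also follows from an example of Schrijver [10], which in the terminology of [8] separates vector colorings from strict vector colorings. For completeness, we give an example that can be checked by hand. The graph is a standard one, a symmetric shift graph, and we claim no priority for the example.

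*Example* 1. The vertices of $G$ are the 20 ordered pairs $ij$ of distinct elements of $\{1,\dots,5\}$. Join $ij$ to $jk$ for every $k\ne j$, including $k=i$. We show that $x:=\frac13e$ lies in $\mathsf{TH}_{\le}(G)\setminus\mathsf{TH}(G)$.

Put $r_{ij}:=e_i-e_j\in\mathbb{R}^5$, and set $X_{uv}:=(1+r_u^\top r_v)/9$ for vertices $u,v$. The diagonal entries of $X$ equal $1/3$, and $X-xx^\top$ is a Gram matrix. On each edge, $r_u^\top r_v\in\{-1,-2\}$, so $X_{uv}\le0$. Hence $x\in\mathsf{TH}_{\le}(G)$.

Suppose that some lift $X'$ of $x$ vanishes on all edges. Then $9(X'-xx^\top)$ is the Gram matrix of vectors $w_{ij}$ of squared norm 2, with inner product $-1$ across each edge. For distinct $i,j,k$, this gives

$$\|w_{ij}+w_{jk}+w_{ki}\|^2=6-6=0.$$

The vectors $g_{ij}=g_{ji}:=w_{ij}+w_{ji}$ therefore satisfy

$$\|g_{ij}\|^2=2,\qquad g_{ij}+g_{jk}+g_{ki}=\mathbf{0}.$$

For distinct $i,j,k,l$, add the last identity for the triples $ijk$ and $ijl$, and subtract it for $ikl$ and $jkl$. The result is $g_{ij}=g_{kl}$. Thus $g_{12}$, $g_{23}$ and $g_{31}$ all equal $g_{45}$. Their sum is zero, which contradicts $\|g_{45}\|^2=2$.

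By Theorems 3.2 and 5.2, this graph satisfies $\mathsf{R}_1(G)\subsetneq\mathsf{R}^{>}_1(G)$. $\diamond$
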